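\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EP}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ver}{\mathrm{v}}

\begin{document}

\title{Sharp logarithmic thresholds for vertex feedback in stochastic heat equations on networks with dynamic time-delayed boundary conditions}
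\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation on a finite network with dynamic, time-delayed vertex conditions. All vertices are driven by additive Brownian noise and by a bounded, time-dependent feedback with modulus of continuity $\rho\log^\beta(1/\rho)$. We prove that pathwise uniqueness holds for all such feedbacks of the present state if and only if $\beta\le 7/4$. If the feedback may also depend on the delay segment, the condition becomes $\beta\le 5/4$, and an arbitrarily small Lipschitz dependence on the segment is enough to cause this drop. Above the thresholds we construct, for any prescribed initial datum, equations with no strong solution. Uniqueness for $\beta\le5/4$ extends to Lipschitz reaction terms and to Lipschitz multiplicative noise that is non-degenerate at the vertices. As an application, we exhibit a control problem with Lipschitz cost whose optimum is attained only in the weak formulation.
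\end{abstract}

\section{Introduction}\label{SEC:Intro}

Diffusion problems in which the boundary carries a dynamics of its own have been studied on intervals and networks by semigroup methods, both without noise \cite{MR} and with noise \cite{BCM,BMZ}; see also \cite{KS} for noise in Kirchhoff conditions. Cordoni and Di Persio \cite{CDP} allowed the vertex conditions to depend on the past. The state is then a triple, made of the profile on the edges, the present vertex values and their recent history. They proved well-posedness for Lipschitz coefficients. Following \cite{FT}, they also solved an optimal control problem, whose leading example is the heat equation with noise and control at the vertices. An optimal feedback need not be Lipschitz, and their closed loop equation is solved only in the probabilistically weak sense. We ask how far beyond the Lipschitz class this equation remains strongly well posed.

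For ordinary differential equations, non-degenerate additive noise gives pathwise uniqueness for every bounded measurable drift \cite{Ver}. A Lipschitz functional of the past may be added to a singular drift \cite{Bac}, whereas Tsirelson's measurable functional of the past admits no strong solution \cite{Tsi}. For parabolic equations with noise in every mode, H\"older drifts are allowed, see \cite{DF,ABGS} and the sharp results in \cite{LYL}. Degenerate noise is treated in \cite{MP,AB}, again for H\"older drifts, when suitable powers of the cost of null controllability are integrable at $t=0$. These results do not apply to vertex noise: already on an interval, the cost of boundary control of the heat equation is at least of order $e^{c/t}$ \cite{Gui}.

In the present work we show that vertex noise does regularize, but only on a logarithmic scale, and we find the exact exponents. Consider the heat equation with additive noise at every vertex, and bounded, time-dependent vertex feedbacks with modulus $\rho\log^\beta(1/\rho)$ in the $L^2$ norm of the state. Without noise, uniqueness for all of them requires Osgood's condition $\beta\le1$. With noise, pathwise uniqueness for all of them holds if and only if
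\[
\begin{array}{ll}
\beta\le 5/4\,, & \text{for feedbacks of the whole state, history included},\\[0.5ex]
\beta\le 7/4\,, & \text{for feedbacks of the present edge and vertex values}.
\end{array}
\]
This is the content of Theorems \ref{THM:U} and \ref{THM:N}. In particular, no H\"older exponent below one is sufficient. The thresholds do not depend on the graph or on the delay measure. The counterexample for $\beta>5/4$ is Lipschitz in the history, with a constant as small as we wish. In contrast, merely adding a bounded Lipschitz functional of the history leaves the threshold at $7/4$.

The exponents have the following heuristic explanation. Two solutions at distance $e^{-k}$ see a Lipschitz constant $k^\beta$. In time $\tau$, a unit impulse at a vertex fills a layer of width $\tau^{1/2}$, whose $L^2$ norm is $\tau^{1/4}$. A feedback which reads this layer can thus amplify the distance by $k^\beta\tau^{5/4}$. Infinitely many amplifications fit into a finite time when $\tau$ is slightly smaller than $1/k$, which gives $5/4$. However, fresh noise of size $e^{-k}$ crosses the layer in time $\tau/k$. A feedback which knows the vertex history can subtract this noise. One which does not is randomized $k$ times during each amplification, and it loses a factor $\sqrt k$, which gives $7/4$.

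The closest earlier counterexamples are those of Hess-Childs and Rowan \cite{HR}. They are finite-dimensional and, for Brownian noise, have drifts of negative regularity. From \cite{HR} we borrow the idea of a random drift that separates two solutions scale by scale, at the rate of the central limit theorem. The uniqueness proof uses a coupling by change of measure, as in \cite{KuS}, McLeish's mixingale decomposition \cite{McL}, and Lipschitz approximation by infimal convolution, as in \cite{ABGS}. The estimates which make the two sides match are Propositions \ref{PRO:Control} and \ref{PRO:Probe}.

The paper is organized as follows. Sec.~\ref{SEC:GF} fixes the setting, and Sec.~\ref{SEC:SG} contains the deterministic estimates. Uniqueness is proved in Sec.~\ref{SEC:U}, and the counterexamples are built in Sec.~\ref{SEC:N}. Sec.~\ref{SEC:Opt} gives the application to optimal control.

\section{General framework}\label{SEC:GF}

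Fix $T,r>0$ and a finite graph with vertices $\Ver_1,\dots,\Ver_n$ and edges $e_1,\dots,e_m$, $m\ge1$, each identified with $[0,1]$. We label the vertices so that $\Ver_1=e_1(0)$. We call \emph{heat network} the system
\begin{equation}\label{EQN:Heat}
\begin{cases}
\dot u_j(t,x)=(c_ju_j')'(t,x)\,,\quad x\in(0,1)\,,\\[1ex]
u_j(t,\Ver_\alpha)=d^\alpha(t)\quad\text{if $e_j$ is incident to $\Ver_\alpha$}\,,\\[1ex]
\displaystyle\dot d^\alpha(t)=\sum_{e_j(0)=\Ver_\alpha}c_j(0)u_j'(t,0)-\sum_{e_j(1)=\Ver_\alpha}c_j(1)u_j'(t,1)+b_\alpha d^\alpha(t)\\
\displaystyle\qquad\qquad+\int_{-r}^0d^\alpha(t+\theta)\,\mu(d\theta)+R^\alpha(t,u(t),d(t),d_t)+\dot W^\alpha(t)\,.
\end{cases}
\end{equation}
Here $d_t(\theta)=d(t+\theta)$, $\theta\in[-r,0]$, is the segment of $d$, the process $W$ is a standard Brownian motion in $\RR^n$, and $R$ is the feedback. The following is in force throughout.

\begin{Assumptions}\label{ASS:1}
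Each $c_j\in C^1([0,1])$ is strictly positive on $[0,1]$, each $b_\alpha\le0$, and $\mu$ is a finite signed Borel measure on $[-r,0]$.
\end{Assumptions}

We work in the Hilbert spaces
\[
\XX:=L^2(0,1)^m\times\RR^n\,,\qquad \EP:=\XX\times L^2(-r,0;\RR^n)\,,
\]
and write $x=(u,d,\eta)$ for a point of $\EP$. Let $P:\EP\to\XX$ be the projection. For $y\in\RR^n$, put $\iota y:=(0,y)\in\XX$ and $Gy:=(0,y,0)\in\EP$. On the pairs $(u,d)$ with $u\in H^1(0,1)^m$ and vertex values $d$, consider the closed non-negative quadratic form
\[
\mathfrak a(u,d):=\sum_j\int_0^1c_j|u_j'|^2dx-\sum_\alpha b_\alpha|d^\alpha|^2\,,
\]
see \cite{MR}. Let $-A$ be the associated self-adjoint operator. The operators $S(\zeta):=e^{\zeta A}$ are contractions for $\operatorname{Re}\zeta\ge0$, and are holomorphic in the open half-plane.

Let $\Phi d_t:=\int d(t+\theta)\mu(d\theta)$. By Minkowski's inequality, $\|\Phi d_\cdot\|_{L^2(0,t)}\le C\|d\|_{L^2(-r,t)}$. The linear part of \eqref{EQN:Heat} defines a $C_0$-semigroup $\TT$ on $\EP$, with generator $\mathcal A$, see \cite{BP} and \cite[Sec.~3]{CDP}. We set
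\[
K(t):=\TT(t)G\,.
\]
For $x_0\in\EP$ and $h\in L^2(0,T;\RR^n)$, the \emph{trajectory} $\TT(t)x_0+\int_0^tK(t-s)h(s)ds$ equals $(u(t),d(t),d_t)$, where $(u,d)$ is the unique continuous solution of
\begin{equation}\label{EQN:Duh}
(u(t),d(t))=S(t)Px_0+\int_0^tS(t-s)\iota\,\big(\Phi d_s+h(s)\big)ds\,,
\end{equation}
and $d$ is given on $[-r,0)$ by the third component of $x_0$.

Besides \eqref{EQN:Heat}, we consider the reaction-diffusion equation of \cite{CDP} with a vertex feedback,
\begin{equation}\label{EQN:Gen}
dX=\big[\mathcal AX+F(t,X)+GR(t,X)\big]dt+\Sigma(t,X)\,d\mathbf W\,,\qquad X(0)=x_0\,,
\end{equation}
where $\mathbf W$ is a cylindrical Wiener process on $\XX$.

\begin{Assumptions}\label{ASS:2}
\begin{description}
\item[(i)] The maps $R:[0,T]\times\EP\to\RR^n$ and $F:[0,T]\times\EP\to\EP$ are bounded and measurable, and $F$ is Lipschitz in $x$, uniformly in $t$.
\item[(ii)] The map $\Sigma:[0,T]\times\EP\to\mathcal L(\XX;\EP)$ is strongly measurable and, in the Hilbert--Schmidt norm,
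\[
|\TT(t)\Sigma(s,x)|_{HS}\le Ct^{-1/4}(1+|x|)\,,\quad |\TT(t)(\Sigma(s,x)-\Sigma(s,y))|_{HS}\le Ct^{-1/4}|x-y|\,.
\]
\item[(iii)] $\Sigma(t,x)\iota=Gg(t,x)$, where the matrices $g(t,x)$ have uniformly bounded inverses.
\end{description}
\end{Assumptions}

The conditions on $F$ and the bounds in (ii) are those of \cite[Sec.~4]{CDP}. Condition (iii) is additional, and says that the noise is non-degenerate at the vertices. The heat network is the case $F=0$, $\Sigma=G\iota^*$. There only $W=\iota^*\mathbf W$ enters, and it takes the place of $\mathbf W$ in the next definition.

\begin{Definition}
A \emph{solution} is a continuous adapted $\EP$-valued process which satisfies the mild form of \eqref{EQN:Gen} on some filtered probability space carrying $\mathbf W$. It is \emph{strong} if it is adapted to the augmented filtration of $\mathbf W$. \emph{Pathwise uniqueness} holds if any two solutions with the same filtered space, noise and initial datum coincide.
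\end{Definition}

For $R=0$ there is a pathwise unique strong solution, with bounded moments, see \cite[Th.~5.3.1]{DZ}. We have $GR=\Sigma\iota g^{-1}R$ with $g^{-1}R$ bounded. Hence Girsanov's theorem gives, for every $R$, a solution which is unique in law and has bounded moments. By Bayes' formula, every solution satisfies
\begin{equation}\label{EQN:Markov}
\EE[f(X(t))\mid\FF_s]=U_{s,t}f(X(s))
\end{equation}
for bounded Borel $f$, where $U_{s,t}f(x)$ is the expectation of $f(X(t))$ for a solution started from $x$ at time $s$. Since solutions exist, pathwise uniqueness implies strong existence, by the Yamada--Watanabe theorem for mild solutions \cite{Ond}.

For $\beta>0$ we use the increasing modulus $\omega_\beta(\rho):=\rho\,(\max\{\log(1/\rho),\beta\})^\beta$. It satisfies
\begin{equation}\label{EQN:Omega}
k^\beta(\rho\wedge e^{-k})\le\omega_\beta(\rho)\le k^\beta(\rho\vee e^{-k})\,,\qquad k\ge\beta\,.
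\end{equation}

\begin{Remark}
Without noise, Osgood's lemma gives uniqueness in \eqref{EQN:Heat} for feedbacks with modulus $\omega_1$. For $\beta>1$, take $x_0=0$, $R^1=\omega_\beta(|d^1|)\wedge1$ and $R^\alpha=0$ for $\alpha\neq1$. Then $d^1$ solves a scalar Volterra equation whose kernel is at least $1/2$ near zero. The positive solution of $y'=\omega_\beta(y)/2$, $y(0)=0$, is a subsolution for short times. Monotone iteration thus gives a non-zero solution, and uniqueness fails.
\end{Remark}

\section{On the semigroup near the vertices}\label{SEC:SG}

In this section the constants depend only on $T$ and on the data in Assumptions \ref{ASS:1}. We first measure how fast a vertex impulse spreads.

\begin{Proposition}\label{PRO:Spread}
For $\operatorname{Re}\zeta\ge0$, $0<t\le T$ and unit vectors $y\in\RR^n$,
\begin{align}
\|S(\zeta)\iota-\iota\|&\le C|\zeta|^{1/4}\,, & \mathfrak a(S(t)\iota y)&\le Ct^{-1/2}\,,\label{EQN:S}\\
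\|PK(t)-S(t)\iota\|&\le Ct\,, & \|K(t)-G\|&\le Ct^{1/4}\,.\label{EQN:K}
\end{align}
\end{Proposition}
\begin{proof}
For $0<\rho\le1/2$, let $v\in\XX$ have vertex values $y$, go linearly to zero within distance $\rho$ of the vertices, and vanish elsewhere. Then $|v-\iota y|^2\le C\rho$ and $\mathfrak a(v)\le C/\rho$. Since $|e^{-\zeta\lambda}-1|^2\le2|\zeta|\lambda$ for $\lambda\ge0$, the spectral theorem gives
\[
|S(\zeta)\iota y-\iota y|^2\le C(\rho+|\zeta|/\rho)\,,\qquad \mathfrak a(S(t)\iota y)\le C(\rho/t+1/\rho)\,.
\]
Choosing $\rho=|\zeta|^{1/2}\wedge\frac12$, resp.\ $\rho=t^{1/2}\wedge\frac12$, proves \eqref{EQN:S}; for $|\zeta|>1/4$ the first bound follows from contractivity. The vertex component $d$ of $K(\cdot)y$ is bounded on $[0,T]$ and vanishes at negative times. So $|\Phi d_t|\le C$ and $\|d_t\|_{L^2}\le Ct^{1/2}$, and \eqref{EQN:K} follows from \eqref{EQN:Duh}.
\end{proof}

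The next result says that, at a cost exponential in $\kappa$, an impulse of age $\sigma$ can be almost cancelled in any time much longer than $\sigma/\kappa$.

\begin{Proposition}\label{PRO:Control}
Let $0<\Delta\le1$, $\kappa\ge1$ and $\Gamma h:=\int_0^\Delta S(\Delta-\tau)\iota h(\tau)d\tau$. There is a bounded linear map $\Pi:\XX\to L^2(0,\Delta;\RR^n)$ such that, for $\Delta\le\sigma\le1$,
\[
\|(1-\Gamma\Pi)S(\sigma)\iota\|\le C\sigma^{1/4}e^{-\kappa\Delta/(2\sigma)}\,,\qquad \|\Pi S(\sigma)\iota\|\le C\Delta^{-3/4}e^{3\kappa}\,.
\]
\end{Proposition}
\begin{proof}
Put $\rho:=\Delta e^{-4\kappa}$ and $\varepsilon:=\rho^{3/4}$, and fix a unit vector $y\in\RR^n$. Suppose that $p\in\XX$ satisfies $|p|\le1$ and $\|\Gamma^*p\|\le\varepsilon$, and let $\varphi(\zeta):=\langle S(\zeta)\iota y,p\rangle$. Then $\|\varphi\|_{L^2(0,\Delta)}\le\varepsilon$, so every subinterval of $[0,\Delta]$ of length $\rho$ contains a point where $|\varphi|\le\rho^{1/4}$. By \eqref{EQN:S}, we have $|\varphi(t+\zeta)-\varphi(t)|\le C|\zeta|^{1/4}$ for $t\ge0$ and $\operatorname{Re}\zeta\ge0$. Therefore $\varphi(\zeta)(\zeta+\Delta)^{-1/4}$ is bounded by $Ce^{-\kappa}$ on $[0,\Delta]$, and by $C$ on the closed right half-plane.

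The map $\zeta\mapsto\sqrt{\zeta^2-\Delta^2}$ sends the right half-plane slit along $[0,\Delta]$ conformally onto the right half-plane, and the slit corresponds to $i[-\Delta,\Delta]$. Hence the harmonic measure of the slit, seen from $\sigma>\Delta$, is $\frac2\pi\arcsin(\Delta/\sigma)\ge\Delta/(2\sigma)$. The two-constants theorem gives
\begin{equation}\label{EQN:Two}
|\langle S(\sigma)\iota y,p\rangle|\le C\sigma^{1/4}e^{-\kappa\Delta/(2\sigma)}\,,\qquad\sigma\ge\Delta\,.
\end{equation}

Now let $Q:=1+\varepsilon^{-2}\Gamma\Gamma^*$ and $\Pi:=\varepsilon^{-2}\Gamma^*Q^{-1}$, so that $1-\Gamma\Pi=Q^{-1}$. For $p:=Q^{-1}S(\sigma)\iota y$ we have
\[
N^2:=|p|^2+\varepsilon^{-2}\|\Gamma^*p\|^2=\langle S(\sigma)\iota y,p\rangle\,.
\]
Applying \eqref{EQN:Two} to $p/N$ gives $N\le C\sigma^{1/4}e^{-\kappa\Delta/(2\sigma)}$. Since $|p|\le N$ and $\|\Pi S(\sigma)\iota y\|\le N/\varepsilon$, both claims follow.
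\end{proof}

In the opposite direction, we construct observables which the vertices can hardly affect in a short time. Let $D$ be the operator $w\mapsto(c_1w')'$ in $L^2(0,1)$ with Dirichlet conditions. Let $\ee_1,\ee_*\in\RR^n$ be the coordinate vectors of the vertices $e_1(0)$ and $e_1(1)$. For $0<\ell\le1/4$, set
\[
p_\ell(t):=e^{tD}\big(\ell^{-1}\mathbf 1_{[\ell,2\ell]}\big)\,,\qquad q_\ell(t):=c_1(0)p_\ell'(t,0)\,\ee_1-c_1(1)p_\ell'(t,1)\,\ee_*\,.
\]
Note that $\|p_\ell(t)\|_{L^2}\le\ell^{-1/2}$.

\begin{Proposition}\label{PRO:Probe}
There is $c_0>0$ such that
\begin{equation}\label{EQN:q}
|q_\ell(t)|\le C\ell^{-2}e^{-c_0\ell^2/t}\,,\qquad t>0\,.
\end{equation}
Every trajectory, with or without the additional term $\int_0^tK(t-s)dW(s)$, satisfies
\begin{equation}\label{EQN:Green}
\langle u_1(t'),p_\ell(s-t')\rangle-\langle u_1(t),p_\ell(s-t)\rangle=\int_t^{t'}q_\ell(s-\tau)\cdot d(\tau)\,d\tau\,,\quad 0\le t\le t'\le s\le T\,.
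\end{equation}
\end{Proposition}
\begin{proof}
Let $\mathbf p(t)\in\XX$ equal $p_\ell(t)$ on $e_1$, with all other components zero. For $t>0$, integration by parts in $\mathfrak a$ shows that $\mathbf p(t)$ lies in the domain of $A$, and that $A\mathbf p=\dot{\mathbf p}+\iota q_\ell$. Since $\iota^*\mathbf p=0$, the delay term, the forcing and the noise vanish when the equation is tested against $\mathbf p(s-\cdot)$. This gives \eqref{EQN:Green} for $t'<s$. The case $t'=s$ follows by continuity and \eqref{EQN:q}.

To prove \eqref{EQN:q} we use the Davies--Gaffney inequality \cite{Dav},
\[
\|\mathbf 1_Ie^{tD}\mathbf 1_{I'}\|\le\exp\big(-\operatorname{dist}(I,I')^2/(4t\max c_1)\big)\,.
\]
It bounds the $L^2$ norms of $p_\ell(t)$ on $(0,\ell/2)$ and on $(1-\ell/2,1)$ by $\ell^{-1/2}e^{-4c\ell^2/t}$, for some $c>0$. Moreover, $\|p_\ell''(t)\|_{L^2}\le C\|Dp_\ell(t)\|_{L^2}\le Ct^{-1}\ell^{-1/2}$. At both endpoints we apply the rescaled Sobolev inequality
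\[
|w'(0)|\le C\big(\rho^{-3/2}\|w\|_{L^2(0,\rho)}+\rho^{1/2}\|w''\|_{L^2(0,\rho)}\big)\,,\qquad\rho=\tfrac\ell2e^{-2c\ell^2/t}\,.
\]
We obtain $|q_\ell(t)|\le C(\ell^{-2}+t^{-1})e^{-c\ell^2/t}$, which implies \eqref{EQN:q} with $c_0=c/2$.
\end{proof}

\section{The stochastic problem with non-Lipschitz feedback}\label{SEC:U}

We treat two cases at once.

\begin{Assumptions}\label{ASS:3}
Assumptions \ref{ASS:2} hold, together with one of the following, uniformly in $t$.
\begin{description}
\item[(A)] $|R(t,x)-R(t,y)|\le C_1\omega_\beta(|x-y|)$, with $\beta\le5/4$.
\item[(B)] The equation is the heat network, and $R=R'+R''$ with $R',R''$ bounded and measurable. The map $R''$ is Lipschitz on $\EP$, and $|R'(t,x)-R'(t,y)|\le C_1\omega_\beta(|P(x-y)|)$, with $\beta\le7/4$.
\end{description}
\end{Assumptions}

We may take $\beta=5/4$ in case (A) and $\beta=7/4$ in case (B). Write $|x|_\circ:=|x|$, $R':=R$, $R'':=0$ in case (A), and $|x|_\circ:=|Px|$ in case (B). By \eqref{EQN:Omega}, in both cases
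\begin{equation}\label{EQN:Rk}
|R(t,x)-R(t,y)|\le Ck^2(|x-y|+e^{-k})\,,\qquad k\ge2\,.
\end{equation}
Constants now depend also on those in Assumptions \ref{ASS:3}, but not on the parameters $k,\lambda,\kappa,\Delta$. It is enough to prove that two solutions which agree at some time keep agreeing for a further time depending only on these constants. After a shift of time we thus assume $T\le1$, allowing a random, square integrable initial value.

Let $\|\cdot\|_2$ be the norm in $L^2(\Omega)$. For $\lambda\ge1$ and a measurable $\RR^n$-valued process $\xi$, bounded in $L^2(\Omega)$, define
\[
[\xi]_\lambda:=\sup\Big\{\Big\|\int_0^T\varphi(t)\cdot\xi(t)dt\Big\|_2\;:\;\varphi\text{ deterministic},\ \int_0^Te^{2\lambda t}|\varphi(t)|^2dt\le1\Big\}\,.
\]
Let $\Theta(t)$ be deterministic operators from $\RR^n$ to a separable Hilbert space. The Cauchy--Schwarz inequality, resp.\ an expansion in an orthonormal basis, gives
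\begin{equation}\label{EQN:Norm}
[\xi]_\lambda\le\sup_te^{-\lambda t}\|\xi(t)\|_2\,,\qquad\Big\|\int_0^T\Theta(t)\xi(t)dt\Big\|_2^2\le n[\xi]_\lambda^2\int_0^Te^{2\lambda t}\|\Theta(t)\|^2dt\,.
\end{equation}

\begin{Proposition}\label{PRO:Mix}
Suppose that $\xi(t)$ is $\FF_{t-}$-measurable, that $\EE[\xi(t)\mid\FF_0]=0$, and that $\|\EE[\xi(t)\mid\FF_{t-\Delta}]\|_2\le e^{\lambda t}\psi(\Delta)$ for $0<\Delta\le t$. Then $[\xi]_\lambda\le\sum_\Delta\sqrt{2\Delta}\,\psi(\Delta)$, where $\Delta$ runs over $1,\frac12,\frac14,\dots$
\end{Proposition}
\begin{proof}
Put $\FF_s:=\FF_0$ for $s<0$, and $\xi_\Delta(t):=\EE[\xi(t)\mid\FF_{t-\Delta}]-\EE[\xi(t)\mid\FF_{t-2\Delta}]$. Then $\xi(t)=\sum_\Delta\xi_\Delta(t)$ in $L^2(\Omega)$, and $\|\xi_\Delta(t)\|_2\le e^{\lambda t}\psi(\Delta)$. The variables $\xi_\Delta(t)$ and $\xi_\Delta(t')$ are centred, and uncorrelated when $|t-t'|\ge\Delta$. Hence
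\[
\Big\|\int_0^T\varphi\cdot\xi_\Delta\,dt\Big\|_2^2\le2\Delta\,\psi(\Delta)^2\int_0^Te^{2\lambda t}|\varphi(t)|^2dt\,.
\]
It remains to take square roots and sum over $\Delta$.
\end{proof}

In the next two propositions, $k\ge2$, and $f:\EP\to\RR^n$ is a bounded function with $|f(x)-f(y)|\le L|x-y|_\circ$.

\begin{Proposition}\label{PRO:Couple}
Let $x,y\in\EP$, $\Delta=t-s>0$, $h\in L^2(0,\Delta;\RR^n)$, and
\[
z(\tau):=\TT(\tau)(x-y)-\int_0^\tau K(\tau-\tau')h(\tau')d\tau'\,.
\]
Then
\[
\begin{split}
|U_{s,t}f(x)-U_{s,t}f(y)|\le{}&L|z(\Delta)|_\circ+CL\Delta^{1/4}\big(|x-y|+\|h\|_{L^1}\big)\\
&+C\|f\|_\infty k^2\big(|x-y|+\|h\|_{L^2}+e^{-k}\big)\,.
\end{split}
\]
For the heat network the second term on the right can be omitted.
\end{Proposition}
\begin{proof}
Take $s=0$ to simplify the notation. Let $Y$ be a solution started from $y$. On the same space, let $\tilde X$ start from $x$ and solve the Lipschitz equation obtained from \eqref{EQN:Gen} on replacing the feedback by the given process $R(\tau,Y(\tau))-h(\tau)$. Then $\tilde X-Y=z+z_1$, where $z_1$ collects the terms in $F$ and $\Sigma$. It vanishes for the heat network, and in general
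\[
\|z_1(\tau)\|_2^2\le C\int_0^\tau(\tau-\tau')^{-1/2}\|\tilde X(\tau')-Y(\tau')\|_2^2\,d\tau'\,.
\]
The singular Gronwall lemma gives $\|\tilde X(\tau)-Y(\tau)\|_2\le C(|x-y|+\|h\|_{L^1})$. Thus the first two terms in the claim bound $\EE|f(\tilde X(\Delta))-f(Y(\Delta))|$.

The process $\tilde X$ solves \eqref{EQN:Gen} with the noise $\mathbf W+\int_0^\cdot\iota v\,d\tau$, where
\[
v:=g(\tau,\tilde X)^{-1}\big(R(\tau,Y)-R(\tau,\tilde X)-h\big)\,.
\]
Since $\int_0^\Delta|v|^2d\tau$ is bounded, Girsanov's theorem and Pinsker's inequality give
\[
|U_{0,\Delta}f(x)-\EE f(\tilde X(\Delta))|\le\|f\|_\infty\Big(\EE\int_0^\Delta|v|^2d\tau\Big)^{1/2}\,.
\]
By \eqref{EQN:Rk}, this is bounded by the third term.
\end{proof}

\begin{Proposition}\label{PRO:Decor}
Let $X,Y$ be solutions on the same filtered space, with the same noise and $X(0)=Y(0)$. Put $Z:=X-Y$, $\xi(t):=R(t,X(t))-R(t,Y(t))$ and $M:=[\xi]_\lambda$. Let $\kappa=1$ in case (A), and let $\kappa\ge1$ be arbitrary in case (B). If $\lambda$ exceeds a suitable constant, then, for $0<\Delta\le t$,
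\begin{equation}\label{EQN:Z}
\|Z(t)\|_2\le CM\lambda^{-1/2}e^{\lambda t}\,,
\end{equation}
\begin{equation}\label{EQN:Decor}
\begin{split}
e^{-\lambda t}\big\|\EE[f(X(t))&-f(Y(t))\mid\FF_{t-\Delta}]\big\|_2\\
&\le\frac{CLM\lambda^{-3/4}}{1+\kappa\lambda\Delta}+C\|f\|_\infty k^2\big(\Delta^{-3/4}e^{3\kappa}M+e^{-k}\big)\,.
\end{split}
\end{equation}
\end{Proposition}
\begin{proof}
Write $Z(t)=\int_0^tK(t-\tau)\xi(\tau)d\tau+\hat Z(t)$, and let $N:=\sup_te^{-\lambda t}\|Z(t)\|_2<\infty$. Assumptions \ref{ASS:2} give $\|\hat Z(t)\|_2\le CN\lambda^{-1/4}e^{\lambda t}$. By \eqref{EQN:Norm} we get $N\le CM\lambda^{-1/2}+CN\lambda^{-1/4}$, which proves \eqref{EQN:Z} for large $\lambda$.

For \eqref{EQN:Decor}, put $s:=t-\Delta$. We use \eqref{EQN:Markov}, and apply Proposition \ref{PRO:Couple} at the points $x=X(s)$, $y=Y(s)$.

\emph{Case (A).} By \eqref{EQN:K}, $\|(1-GG^*)K(\tau)\|\le C\tau^{1/4}$. Together with \eqref{EQN:Norm} and the bound on $\hat Z$, this gives $\|(1-GG^*)Z(s)\|_2\le CM\lambda^{-3/4}e^{\lambda s}$. Choose the constant control $h:=\Delta^{-1}G^*Z(s)$. Then $\|h\|_{L^1}\le|Z(s)|$ and $\|h\|_{L^2}\le\Delta^{-1/2}|Z(s)|$, and \eqref{EQN:K} yields
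\[
|z(\Delta)|\le C|(1-GG^*)Z(s)|+C\Delta^{1/4}|Z(s)|\,.
\]
The claim follows, because $e^{-\lambda\Delta}(1+(\lambda\Delta)^{1/4})\le C(1+\lambda\Delta)^{-1}$.

\emph{Case (B).} Let $d$ be the vertex component of $Z$, and put $\tilde\xi(\tau):=\xi(\tau)+\Phi d_\tau$. By \eqref{EQN:Z} and \eqref{EQN:Norm}, $[\tilde\xi]_\lambda\le CM$. By \eqref{EQN:Duh},
\[
S(\Delta)PZ(s)=\int_0^sS(t-\tau)\iota\,\tilde\xi(\tau)d\tau\,.
\]
Take $\Pi$ from Proposition \ref{PRO:Control}, and set
\[
h_0:=\Pi S(\Delta)PZ(s)\,,\qquad\bar z(\tau):=S(\tau)PZ(s)-\int_0^\tau S(\tau-\tau')\iota h_0(\tau')d\tau'\,.
\]
Extend $\bar d:=\iota^*\bar z$ to $[-r,0)$ by the third component of $Z(s)$, and choose $h(\tau):=h_0(\tau)+\Phi\bar d_\tau$. This choice cancels the delay term in \eqref{EQN:Duh}, so that $Pz=\bar z$. In particular, $Pz(\Delta)=(1-\Gamma\Pi)S(\Delta)PZ(s)$. Proposition \ref{PRO:Control} and \eqref{EQN:Norm} give
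\[
\|Pz(\Delta)\|_2^2\le CM^2e^{2\lambda t}\int_0^\infty e^{-2\lambda\sigma}\sigma^{1/2}e^{-\kappa\Delta/\sigma}d\sigma\le\frac{CM^2e^{2\lambda t}\lambda^{-3/2}}{(1+\kappa\lambda\Delta)^2}\,,
\]
where we used $e^{-a}\le\min\{1,2a^{-2}\}$. Finally, $\|h\|_{L^2}\le C(|Z(s)|+\|h_0\|_{L^2})$. By the same two results, the norm of this quantity in $L^2(\Omega)$ is at most $C\Delta^{-3/4}e^{3\kappa}Me^{\lambda t}$.
\end{proof}

These estimates combine to give our first main result.

\begin{Theorem}\label{THM:U}
Let Assumptions \ref{ASS:1} and \ref{ASS:3} hold. Then, for every $x_0\in\EP$, equation \eqref{EQN:Gen} has a strong solution, and pathwise uniqueness holds.
\end{Theorem}
\begin{proof}
Only pathwise uniqueness needs a proof. We keep the notation of Proposition \ref{PRO:Decor}. For $j\ge2$, define componentwise
\[
R_j(t,x):=\inf_{y\in\EP}\big\{R'(t,y)+C_1j^\beta|x-y|_\circ\big\}\,.
\]
This function is measurable and $Cj^\beta$-Lipschitz for $|\cdot|_\circ$. By \eqref{EQN:Omega}, $|R'-R_j|\le Cj^\beta e^{-j}$. Let $k$ be a large power of $16$, let $j_0:=k^{1/4}$, and let $\lambda:=\Lambda k$, with $\Lambda\ge1$ to be chosen. We decompose
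\[
R=(R''+R_{j_0})+\sum_{j=j_0,2j_0,4j_0,\dots,k/2}f_j+(R'-R_k)\,,\qquad f_j:=R_{2j}-R_j\,,
\]
and estimate the contribution of each term to $M$. By \eqref{EQN:Norm} and \eqref{EQN:Z}, the first contributes at most $Ck^{7/16}\lambda^{-1/2}M\le Ck^{-1/16}M$. The last contributes at most $Ck^2e^{-k}$.

For $f_j$ we have $L\le Cj^\beta$ and $\|f_j\|_\infty\le Ck^2e^{-j}$. Take $\kappa=1$ in case (A) and $\kappa=j/6$ in case (B). In both cases,
\[
L\kappa^{-1/2}\le Cj^{5/4}\,,\qquad e^{3\kappa}\le e^{j/2}\,.
\]
The variable $f_j(t,X(t))-f_j(t,Y(t))$ is $\FF_{t-}$-measurable by continuity of the paths. By \eqref{EQN:Markov}, it has zero mean given $\FF_0$. We apply Proposition \ref{PRO:Mix}, taking $\psi(\Delta)=CLM\lambda^{-1/2}$ from \eqref{EQN:Z} if $\Delta<k^{-4}$, and the right-hand side of \eqref{EQN:Decor} otherwise. The dyadic sums satisfy
\[
\sum_{\Delta<k^{-4}}\Delta^{1/2}\le Ck^{-2}\,,\qquad\sum_\Delta\frac{\Delta^{1/2}}{1+\kappa\lambda\Delta}\le\frac C{\sqrt{\kappa\lambda}}\,,\qquad\sum_{\Delta\ge k^{-4}}\Delta^{-1/4}\le Ck\,.
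\]
Hence $f_j$ contributes at most
\[
C\big((j/\lambda)^{5/4}+k^{-3/4}+k^5e^{-j/2}\big)M+Ck^4e^{-k}\,.
\]
Summing over the $O(\log k)$ values of $j$, we find that, as $k\to\infty$,
\[
M\le\big(C\Lambda^{-5/4}+o(1)\big)M+Ck^5e^{-k}\,.
\]
Fix $\Lambda$ with $C\Lambda^{-5/4}\le1/2$. Since $R$ is bounded, $M$ is finite, and so $M\le Ck^5e^{-k}$ for large $k$. Now \eqref{EQN:Z} gives $\|Z(t)\|_2\le Ck^5e^{(\Lambda t-1)k}$. Letting $k\to\infty$, we conclude that $Z(t)=0$ for $t<1/\Lambda$.
\end{proof}

\section{On the optimality of the exponents}\label{SEC:N}

In this section the equation is the heat network, with a fixed initial datum $x_0\in\EP$. We again treat two cases at once:
\[
\textbf{(A)}\quad\beta_*:=5/4\,,\ N_k:=1\,;\qquad\qquad\textbf{(B)}\quad\beta_*:=7/4\,,\ N_k:=k\,.
\]
In both, $k^{5/4}\sqrt{N_k}=k^{\beta_*}$. Given $\beta>\beta_*$, fix $\epsilon\in(0,1/4]$ with $\beta_*+6\epsilon\le\beta$.

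\subsection{Construction of the feedback}

For integers $k\ge1$, put
\[
\tau_k:=k^{-1-\epsilon}\,,\qquad\ell_k^2:=k^{-1-2\epsilon}\,,\qquad\vartheta_k:=k^{-1-3\epsilon}\,,\qquad t_k:=\sum_{j>k}\tau_j\,.
\]
Let $k_0\ge\beta$ be so large that $t_{k_0-1}\le T$ and that, for $k\ge k_0$, we have $\ell_k\le1/4$ and $\vartheta_k\le\min\{r,\tau_k/2\}$. \emph{Stage} $k\ge k_0$ is the interval $[t_k,t_{k-1}]$, so stages with a larger index come earlier. The feedback acts only on $[t_k,t_k+\vartheta_k]$, which we divide into the intervals
\[
I_{k,i}:=[s_{k,i-1},s_{k,i}]\,,\qquad s_{k,i}:=t_k+i\vartheta_k/N_k\,,\qquad1\le i\le N_k\,.
\]
Define
\[
\chi_k(t):=2k^\epsilon e^{-k}\sqrt{N_k}\,\vartheta_k^{-1}\sin^2\big(\pi N_k(t-t_k)/\vartheta_k\big)\,\mathbf 1_{[t_k,t_k+\vartheta_k]}(t)\,.
\]
This function vanishes at every $s_{k,i}$, and its integral over each $I_{k,i}$ is $k^\epsilon e^{-k}/\sqrt{N_k}$. Write $p_k,q_k$ for $p_{\ell_k},q_{\ell_k}$. For $t\in I_{k,i}$, define a linear functional of $x=(u,d,\eta)$ by
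\[
\mathcal O_{k,i}(t)x:=\begin{cases}\displaystyle\langle u_1,p_k(s_{k,i}-t)\rangle-\int_{t_k}^tq_k(s_{k,i}-s)\cdot\eta(s-t)\,ds&\text{in case (A)}\,,\\[1.5ex]
\langle u_1,p_k(s_{k,i}-t)\rangle&\text{in case (B)}\,.\end{cases}
\]

On an auxiliary probability space with measure $\QQ$, take independent variables $a_{k,i}$, $\nu_{k,i}$, $\phi_{k,i}$ which are, respectively, standard Gaussian, uniform on $[0,1]$ and uniform on $[0,2\pi)$. Let $\bar a_{k,i}$ be $a_{k,i}$ truncated to $[-k^\epsilon,k^\epsilon]$. The feedback is
\begin{equation}\label{EQN:R}
R(t,x):=\bar a_{k,i}\,\chi_k(t)\cos\big(\phi_{k,i}+\nu_{k,i}e^k\mathcal O_{k,i}(t)x\big)\,\ee_1\,,\qquad t\in I_{k,i}\,,\ k\ge k_0\,,
\end{equation}
and $R:=0$ at all other times.

\begin{Proposition}\label{PRO:Reg}
Let $\delta>0$. If $k_0$ is large enough, then every realization of \eqref{EQN:R} is continuous on $[0,T]\times\EP$ and satisfies
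\begin{equation}\label{EQN:Reg}
|R|\le\delta\,,\qquad|R(t,x)-R(t,\tilde x)|\le\delta\,\omega_\beta(\|u_1-\tilde u_1\|_{L^2})+\delta\,\|\eta-\tilde\eta\|_{L^2}\,.
\end{equation}
Moreover, $\sup_x|R(t,x)|\to0$ as $t\to0$, and $R$ is Lipschitz in $x$, uniformly for $t$ bounded away from zero. In case (B), $R$ depends only on $(t,u_1)$.
\end{Proposition}
\begin{proof}
On stage $k$ we have $|R|\le B_k:=2k^{2\epsilon}e^{-k}\sqrt{N_k}/\vartheta_k$, and $B_k\to0$. Continuity follows, since $\mathcal O_{k,i}(t)$ is continuous in $t$ and $\chi_k$ vanishes at the endpoints of $I_{k,i}$. The Lipschitz constant in $u_1$ is at most
\[
L_k:=B_ke^k\ell_k^{-1/2}=2k^{\beta_*+11\epsilon/2}\,,
\]
and $2B_k\le L_ke^{-k}$. By \eqref{EQN:Omega}, a change of size $\rho$ in $u_1$ therefore changes $R$ by at most $L_k(\rho\wedge e^{-k})\le2k^{-\epsilon/2}\omega_\beta(\rho)$. By \eqref{EQN:q}, the Lipschitz constant in $\eta$ is at most $CB_ke^k\ell_k^{-2}e^{-c_0k^\epsilon}$, which tends to zero.
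\end{proof}

\subsection{Separation of approximate solutions}

Let $O(t):=\TT(t)x_0+\int_0^tK(t-s)dW(s)$ be the solution without feedback. For $J\ge k_0$, let $X^J$ and $Y^J$ solve, path by path, the Lipschitz equations
\begin{align*}
X^J(t)&=O(t)+\int_0^tK(t-s)\,\mathbf 1_{\{s\ge t_J\}}R(s,X^J(s))\,ds\,,\\
Y^J(t)&=O(t)+\int_0^tK(t-s)\big[\mathbf 1_{\{s\ge t_J\}}R(s,Y^J(s))+\chi_{J+1}(s)\ee_1\big]ds\,.
\end{align*}
The two equations differ by a forcing term which tends to zero uniformly as $J\to\infty$.

\begin{Proposition}\label{PRO:Sep}
Let $\varrho>0$. For every sufficiently large $k_1$, every $J>k_1$, and almost every path of $W$ with $\sup_t|O(t)|\le\varrho$,
\[
\QQ\big(|Y^J(t_{k_1})-X^J(t_{k_1})|\ge e^{-2k_1}\big)\ge1-3/k_1\,.
\]
\end{Proposition}
\begin{proof}
The path of $W$ is fixed, and all expectations refer to $\QQ$. Below $k_1\le k\le J$, and all bounds are uniform in $J$ and in the path. Write $X:=X^J$ and
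\[
Z(t):=Y^J(t)-X^J(t)=\int_0^tK(t-s)\ee_1\,\xi(s)ds\,,
\]
where $\xi$ is the scalar difference of the two forcing terms. On each stage $j$ we have $|\xi|\le2j^\epsilon\chi_j$, and the integral of this bound is at most $2je^{-j}$. Hence
\begin{equation}\label{EQN:Apriori}
\sup_t|X(t)|\le\varrho+C\,,\qquad|Z(t)|\le Cke^{-k}\quad\text{for }t\le t_{k-1}\,.
\end{equation}
Let $Z_1$ be the component of $Z$ on $e_1$. We follow the normalized differences
\[
y_{k,i}:=e^k\langle Z_1(t_k),p_k(s_{k,i}-t_k)\rangle\,.
\]
They are measurable with respect to the $\sigma$-field $\GG_k$ generated by the auxiliary variables of the stages $j>k$.

\smallskip
\emph{Step 1: the forcing during one stage.} Let $t\in I_{k,i}$, and consider the quantities
\[
e^k\big|\mathcal O_{k,i}(t)X(t)-\mathcal O_{k,i}(s_{k,i-1})X(s_{k,i-1})\big|\,,\qquad\big|e^k\mathcal O_{k,i}(t)Z(t)-y_{k,i}\big|\,.
\]
In case (A) both vanish, by \eqref{EQN:Green}. In case (B) we have $\ell_k^2/|I_{k,i}|=k^{1+\epsilon}$ and $\ell_k^2/\vartheta_k=k^\epsilon$. So \eqref{EQN:q}, \eqref{EQN:Green} and \eqref{EQN:Apriori} bound them, respectively, by
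\[
C(\varrho+1)\ell_k^{-2}e^{k-c_0k^{1+\epsilon}}\,,\qquad Ck\ell_k^{-2}e^{-c_0k^\epsilon}\,.
\]
Both bounds decay faster than any power of $k$. Define
\begin{align*}
\tilde\phi_{k,i}&:=\phi_{k,i}+\nu_{k,i}e^k\mathcal O_{k,i}(s_{k,i-1})X(s_{k,i-1})\pmod{2\pi}\,,\\
\gamma_{k,i}&:=\cos(\tilde\phi_{k,i}+\nu_{k,i}y_{k,i})-\cos\tilde\phi_{k,i}\,.
\end{align*}
For $k_1$ large we obtain
\begin{equation}\label{EQN:xi}
|\xi(t)-\bar a_{k,i}\gamma_{k,i}\chi_k(t)|\le k^{\epsilon-8}\chi_k(t)\,,\qquad t\in I_{k,i}\,.
\end{equation}
The shift which turns $\phi_{k,i}$ into $\tilde\phi_{k,i}$ depends only on $\nu_{k,i}$ and on the variables of earlier intervals. By induction on $i$, the family $(a_{k,i},\nu_{k,i},\tilde\phi_{k,i})_{i\le N_k}$ is therefore independent of $\GG_k$, and has the same law as $(a_{k,i},\nu_{k,i},\phi_{k,i})_{i\le N_k}$.

\smallskip
\emph{Step 2: transmission to the next stage.} In this step $k_1<k\le J+1$. Let $K_1(\sigma)$ be the component of $K(\sigma)\ee_1$ on $e_1$. Then
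\[
y_{k-1,i}=e^{k-1}\int_0^{t_{k-1}}H_i(t_{k-1}-t)\xi(t)dt\,,\quad H_i(\sigma):=\langle K_1(\sigma),p_{k-1}(s_{k-1,i}-t_{k-1})\rangle\,.
\]
We claim that, for $k_1$ large,
\begin{equation}\label{EQN:H}
1/2\le H_i(t_{k-1}-t)\le2\,,\qquad t\in[t_k,t_k+\vartheta_k]\,.
\end{equation}
Indeed, put $\ell:=\ell_{k-1}$ and $\sigma:=s_{k-1,i}-t\in[\tau_k/2,2\tau_k]$. By Proposition \ref{PRO:Probe}, applied to the trajectory $K(\cdot)\ee_1$, the quantity in \eqref{EQN:H} differs by $o(1)$ from the mean of $K_1(\sigma)$ over $[\ell,2\ell]$. By \eqref{EQN:K}, replacing $PK(\sigma)\ee_1$ with $S(\sigma)\iota\ee_1$ changes this mean by $O(\sigma\ell^{-1/2})$. By \eqref{EQN:S}, the function $S(\sigma)\iota\ee_1$ equals $1+O(\sigma^{1/4})$ at $\Ver_1$, and its oscillation on $[0,2\ell]$ is $O(\ell^{1/2}\sigma^{-1/4})=O(k^{-\epsilon/4})$. All these errors tend to zero, which proves \eqref{EQN:H}.

For $k=J+1$ we deduce that $y_{J,i}\ge(J+1)^\epsilon/(2e)\ge1$. For $k\le J$, put
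\[
\tilde y_{k-1,i}:=e^{k-1}\int_0^{t_k}H_i(t_{k-1}-t)\xi(t)dt+\sum_{i'=1}^{N_k}w_{i,i'}\,a_{k,i'}\gamma_{k,i'}\,,
\]
with the deterministic weights
\[
w_{i,i'}:=e^{k-1}\int_{I_{k,i'}}H_i(t_{k-1}-t)\chi_k(t)dt\ge\frac{k^\epsilon}{6\sqrt{N_k}}\,.
\]
The first term of $\tilde y_{k-1,i}$ is $\GG_k$-measurable. By \eqref{EQN:xi} and \eqref{EQN:H},
\begin{equation}\label{EQN:Err}
|y_{k-1,i}-\tilde y_{k-1,i}|\le k^{-7}\qquad\text{if }\max_{i'}|a_{k,i'}|\le k^\epsilon\,.
\end{equation}

\smallskip
\emph{Step 3: a negative moment.} Let $\Upsilon(y):=(|y|\wedge1)^{-1/2}\in[1,\infty]$, and
\[
V_k:=\frac1{N_k}\sum_i\Upsilon(y_{k,i})\,,\qquad\tilde V_{k-1}:=\frac1{N_{k-1}}\sum_i\Upsilon(\tilde y_{k-1,i})\,.
\]
Condition on $\GG_k$ and on all the $\nu_{k,i'},\tilde\phi_{k,i'}$. By Step 1, $\tilde y_{k-1,i}$ is then Gaussian, with variance $v\ge k^{2\epsilon}(36N_k)^{-1}\sum_{i'}\gamma_{k,i'}^2$. Whatever its mean, the conditional expectation of $|\tilde y_{k-1,i}|^{-1/2}$ is at most
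\[
Cv^{-1/4}\le Ck^{-\epsilon/2}\frac1{N_k}\sum_{i'}|\gamma_{k,i'}|^{-1/2}\,,
\]
by Jensen's inequality. Next, $|\cos(\phi+\nu y)-\cos\phi|=2|\sin(\phi+\nu y/2)|\,|\sin(\nu y/2)|$. Integrating first in $\phi$, we get
\[
\EE\big[|\gamma_{k,i'}|^{-1/2}\mid\GG_k\big]\le C\int_0^1|\sin(\nu y_{k,i'}/2)|^{-1/2}d\nu\le C\,\Upsilon(y_{k,i'})\,.
\]
Since $\Upsilon(y)\le1+|y|^{-1/2}$, for $k_1$ large we conclude that
\begin{equation}\label{EQN:Drift}
\EE[\tilde V_{k-1}\mid\GG_k]\le1+V_k/4\,,\qquad k_1<k\le J\,.
\end{equation}

\smallskip
\emph{Step 4: iteration.} Let $E_J$ be the whole auxiliary space, and define recursively
\[
E_{k-1}:=E_k\cap\Big\{\max_i|a_{k,i}|\le k^\epsilon\,,\ \tilde V_{k-1}\le k^2\Big\}\in\GG_{k-1}\,.
\]
On $E_{k-1}$ we have $\Upsilon(\tilde y_{k-1,i})\le k^3$, that is, $|\tilde y_{k-1,i}|\ge k^{-6}$ for all $i$. On this event, \eqref{EQN:Err} gives $|y_{k-1,i}|\ge|\tilde y_{k-1,i}|/2$, and hence $V_{k-1}\le2\tilde V_{k-1}$.

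We have $V_J=1$. If $\EE[V_k\mathbf 1_{E_k}]\le4$, then \eqref{EQN:Drift} gives $\EE[\tilde V_{k-1}\mathbf 1_{E_k}]\le2$, and so $\EE[V_{k-1}\mathbf 1_{E_{k-1}}]\le4$. These bounds thus hold for all $k_1<k\le J$. By Markov's inequality and the Gaussian tail bound,
\[
\QQ(E_k\setminus E_{k-1})\le2k^{-2}+2ke^{-k^{2\epsilon}/2}\le3k^{-2}\,.
\]
Therefore $\QQ(E_{k_1})\ge1-3/k_1$. On $E_{k_1}$ we have
\[
|Z(t_{k_1})|\ge e^{-k_1}\ell_{k_1}^{1/2}|y_{k_1,1}|\ge\tfrac12e^{-k_1}\ell_{k_1}^{1/2}(k_1+1)^{-6}\ge e^{-2k_1}\,.\qedhere
\]
\end{proof}

Such a separation is incompatible with strong solvability.

\begin{Proposition}\label{PRO:Stab}
Fix a realization of \eqref{EQN:R}. If \eqref{EQN:Heat} has a strong solution started from $x_0$, then $\sup_t|X^J(t)-Y^J(t)|\to0$ in $\PP$-probability as $J\to\infty$.
\end{Proposition}
\begin{proof}
Write $O=O[W]$ as a Borel function of the Brownian path. Let $v$ be a bounded progressively measurable process. By Girsanov's theorem, the law of $W+\int_0^\cdot v\,ds$ is equivalent to Wiener measure, and almost surely
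\[
O\Big[W+\int_0^\cdot v\,ds\Big](t)=O[W](t)+\int_0^tK(t-s)v(s)ds\,.
\]
Define $\Psi(w):=w-\int_0^\cdot R(s,O[w](s))ds$. If $X$ is a strong solution, then $I:=W+\int_0^\cdot R(s,X(s))ds$ equals $\Xi(W)$ for a Borel map $\Xi$. Since $O[I]=X$, we have $\Psi(I)=W$, and so $\Xi(\Psi(I))=I$. By equivalence of the laws, $\Xi\circ\Psi$ is the identity almost everywhere for Wiener measure.

Now let $I^J:=W+\int_0^\cdot\mathbf 1_{\{s\ge t_J\}}R(s,X^J(s))ds$. Then $O[I^J]=X^J$, and
\[
W^J:=\Psi(I^J)=W-\int_0^\cdot\mathbf 1_{\{s<t_J\}}R(s,X^J(s))ds\,.
\]
Hence $X^J=O[\Xi(W^J)]$ almost surely. The last integrand is bounded by deterministic constants which tend to zero. So $W^J\to W$ uniformly and, by Pinsker's inequality, the law of $W^J$ tends to Wiener measure in total variation. By Lusin's theorem, $w\mapsto O[\Xi(w)]$ has a continuous restriction to compact sets of Wiener measure arbitrarily close to one. It follows that $X^J\to O[\Xi(W)]$ uniformly on $[0,T]$, in probability. The same argument applies to $Y^J$, because $\sup_t\chi_{J+1}(t)\to0$.
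\end{proof}

We can now prove our second main result.

\begin{Theorem}\label{THM:N}
Consider any heat network satisfying Assumptions \ref{ASS:1}, and let $x_0\in\EP$ and $\delta>0$. In each of the following cases there is a deterministic continuous feedback $R:[0,T]\times\EP\to\RR^n$, with $|R|\le\delta$ and with the stated regularity, for which \eqref{EQN:Heat} started from $x_0$ has no strong solution, and pathwise uniqueness fails.
\begin{description}
\item[(A)] $\beta>5/4$, and $|R(t,x)-R(t,\tilde x)|\le\delta\,\omega_\beta(\|u_1-\tilde u_1\|_{L^2})+\delta\,\|\eta-\tilde\eta\|_{L^2}$.
\item[(B)] $\beta>7/4$, and $|R(t,x)-R(t,\tilde x)|\le\delta\,\omega_\beta(\|u_1-\tilde u_1\|_{L^2})$.
\end{description}
\end{Theorem}
\begin{proof}
Choose $k_0$ as in Proposition \ref{PRO:Reg}. The processes $X^J$ and $Y^J$ are jointly measurable in $W$ and the auxiliary variables. So the set $\mathcal N$ of realizations for which $\sup_t|X^J-Y^J|\to0$ in $\PP$-probability is measurable. Fix $\varrho$, and let $k_1$ be large. Fubini's theorem, dominated convergence and Proposition \ref{PRO:Sep} give
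\[
1-\QQ(\mathcal N)\ge\limsup_{J\to\infty}\,(\QQ\otimes\PP)\Big(\sup_t|X^J-Y^J|\ge e^{-2k_1}\Big)\ge\Big(1-\frac3{k_1}\Big)\PP\Big(\sup_t|O|\le\varrho\Big)\,.
\]
Letting $k_1\to\infty$ and then $\varrho\to\infty$, we get $\QQ(\mathcal N)=0$. By Proposition \ref{PRO:Stab}, a realization outside $\mathcal N$ admits no strong solution. Pathwise uniqueness then fails by the Yamada--Watanabe theorem.
\end{proof}

\begin{Remark}
The feedbacks in Theorem \ref{THM:N} act at one vertex only. They depend on time, and the null set $\mathcal N$ may depend on $x_0$. We make no claim of sharpness for autonomous feedbacks. Reaction terms and multiplicative noise are covered by Theorem \ref{THM:U} only for $\beta\le5/4$.
\end{Remark}

\section{Application to stochastic optimal control}\label{SEC:Opt}

As in the example of \cite[Sec.~5]{CDP}, consider the controlled heat network and the cost
\begin{equation}\label{EQN:Con}
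dX=\mathcal AX\,dt+G\big(z(t)dt+dW\big)\,,\quad X(0)=x_0\,,\qquad\mathcal J:=\EE\int_0^Tl(t,X(t),z(t))\,dt\,,
\end{equation}
where $z$ is predictable, with values in the closed unit ball $\mathcal Z$ of $\RR^n$. In the weak formulation, used in \cite{CDP}, the filtered space and $W$ are chosen together with $z$. We call a control \emph{strong} if it is predictable for the augmented filtration of $W$.

If an optimal control is given by a feedback satisfying Assumptions \ref{ASS:3}, then it is strong, by Theorem \ref{THM:U}. The Lipschitz assumptions made on the cost in \cite{CDP} do not guarantee this. Equations with no strong solution have been used before to compare the two formulations, see \cite{WZ}. In the following example the cost is Lipschitz, and it sees the state only through the present profile on one edge.

\begin{Theorem}
Let Assumptions \ref{ASS:1} hold, and let $x_0\in\EP$. There is a running cost $l$, which is a bounded Lipschitz function of $(t,u_1,z)$, such that the weak and the strong formulation of \eqref{EQN:Con} both have value zero. This value is attained in the weak formulation, but by no strong control.
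\end{Theorem}
\begin{proof}
Take $R=R(t,u_1)$ from Theorem \ref{THM:N}(B), with $\delta=1$. Its graph is a closed subset of $[0,T]\times L^2(0,1)\times\mathcal Z$. Let $l$ be the distance from this graph, truncated at one. Then $l$ is Lipschitz, and it vanishes exactly when $z=R(t,u_1)$.

A solution of \eqref{EQN:Heat}, with $z(t)=R(t,X(t))$, has cost zero. The strong controls $\mathbf 1_{\{t\ge t_J\}}R(t,X^J(t))$ have cost at most $t_J$, which tends to zero. A strong control of cost zero would satisfy $z(t)=R(t,X(t))$ almost everywhere. Its state would then be a strong solution of \eqref{EQN:Heat}, contradicting Theorem \ref{THM:N}.
\end{proof}

\end{document}
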